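# The Exponential Price of Input Convexity in Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual solvers are a standard way to learn optimal transport (OT) maps with neural networks. The known statistical guarantee for the minimax solver uses an input convex neural network (ICNN) as the potential and leaves its size unspecified. We show that this size can be exponential in a power of the dimension $D$, even for maps close to the identity. For a Gaussian source and *every* Lipschitz OT map with a slowly varying Jacobian, smaller ICNNs are essentially no more accurate than the best affine map. The result is unconditional and allows any depth, weights and activations. We then show that the constraint is unnecessary. A minimax solver with unconstrained networks needs only polynomially many samples and units whenever the OT map and its potential are approximable by networks of polynomial size. The matrix map $X\mapsto X+\lambda X^2/\sqrt n$ separates the two approaches: the unconstrained solver learns it with polynomially many samples and units, while ICNNs need $\exp(\Omega(D^{1/8}))$ units to improve on the affine error by one percent.

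## 1 Introduction

Neural OT is used for generative modeling (Rout et al., 2022; Huang et al., 2021), domain translation (Korotin et al., 2023) and single-cell biology (Bunne et al., 2023). For the quadratic cost the OT map is the gradient of a convex function (Brenier, 1991). Many solvers therefore parametrize the potential by an ICNN (Amos et al., 2017; Makkuva et al., 2020). The usual justification is that ICNNs can approximate every convex function (Chen et al., 2019).

Tarasov et al. (2026) turned this into a statistical guarantee. For suitable networks, the generalization error of the minimax solver with ICNN potentials is at most $\varepsilon+O(N^{-1/2})+O(M^{-1/2})$, where $N,M$ are the sample sizes. The networks come from compactness arguments, so their sizes and the hidden constants are unknown. Divol et al. (2025) also name the approximation power of ICNNs as the missing ingredient in their bounds. Neural solvers are meant for high dimensions, so the main question is whether the required resources are polynomial in $D$.

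**Contributions.** We answer this question for both convex and unconstrained potentials. *First*, we prove that maps induced by convex networks are almost orthogonal to a large family of Hermite vector fields (Theorem 4.4). *Second*, we deduce our main result: on all maps with slowly varying Jacobian, convex networks of subexponential size do no better than affine maps (Theorem 4.5). *Third*, we prove a generalization bound, polynomial in all parameters, for a minimax solver with unconstrained potentials (Theorem 4.7). It needs neither strong convexity nor a global solution of the inner problem. Together these give an exponential separation on an explicit, well-conditioned problem (Theorem 4.8). Throughout, "exponential" means $\exp(D^{\Omega(1)})$.

**Notations.** We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\|\cdot\|_{op}$ for the operator norm, and $t^\pm=\max(\pm t,0)$. The standard Gaussian measure is $\gamma$. Unless another measure is indicated, $\mathbb E$ and the $L^\ell$ norms $\|\cdot\|_\ell$ refer to $\gamma$, and $\|\cdot\|=\|\cdot\|_2$. The span of the Hermite polynomials of degree exactly $r$ is $\mathcal H_r$. The push-forward is $T_\#$, and $\mathbb W_2^2$ is the OT cost for $|y-y'|^2$.

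## 2 Background and object of study

**Quadratic OT.** Let $p$ be a density on a convex compact set $\mathcal X\subset\mathbb R^D$, and let $q$ be a distribution on a cube $\mathcal Y=[-R,R]^D$. The OT map is $T^*=\nabla\psi$, where $\psi:\mathbb R^D\to\mathbb R$ is convex with subgradients in $\mathcal Y$. We also consider the source $p=\gamma$ on $\mathbb R^D$.

**Minimax solvers.** For a potential $\varphi$ on $\mathcal Y$ and a map $T$ into $\mathcal Y$, let
$$\mathcal L(\varphi,T)=\mathbb E_p\big[\langle x,T(x)\rangle-\varphi(T(x))\big]+\mathbb E_q\varphi(y).$$
Put $\varphi^*(y)=\max_{x\in\mathcal X}\{\langle x,y\rangle-\psi(x)\}$, with $\psi$ normalized so that $\varphi^*(0)=0$, and put $\mathcal L^*=\mathbb E_p\langle x,T^*(x)\rangle$. For all $\varphi$ and $T$,
$$\mathcal L(\varphi^*,T)\le\mathcal L^*=\mathcal L(\varphi,T^*).\tag{1}$$
A minimax solver computes $\min_\varphi\max_T\widehat{\mathcal L}$ over classes of networks. Here $\widehat{\mathcal L}$ is the empirical version of $\mathcal L$, based on $N$ i.i.d. samples from $p$ and $M$ from $q$. The exact inner maximizer of $\mathcal L$ is $\nabla\overline\varphi$, where $\overline\varphi(x)=\max_{y\in\mathcal Y}\{\langle x,y\rangle-\varphi(y)\}$.

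**Convex networks.** A *convex network with $S$ units* computes $\varphi=z_S$ by
$$z_k(y)=\sigma_k(h_k(y)),\qquad h_k(y)=A_ky+b_k+\sum_{j<k}z_j(y)\,w_{kj}\in\mathbb R^2 .\tag{2}$$
The vectors $w_{kj}$ have nonnegative entries. Each $\sigma_k:\mathbb R^2\to\mathbb R$ is convex, and nondecreasing in every coordinate that receives an earlier unit. There are no other restrictions.

This model contains ICNNs with any activation, quadratic skip connections and an added term $\beta|y|^2/2$. It also contains maxout, log-sum-exp and Euclidean norm layers, at a cost of one unit per argument.

A map is *induced* by $\varphi$ if it equals $\nabla\varphi$, or $\nabla\overline\varphi$ for some cube $\mathcal Y$. These are the two ways in which solvers obtain a map from an ICNN.

**Unconstrained networks.** In a *ReLU network with $s$ units*, each unit is the positive part of an affine function of the inputs and earlier units. The outputs are affine functions of the inputs and units. The weights are arbitrary.

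**Object of study.** We ask how many units and samples are needed to make $\|\widehat T-T^*\|^2_{L^2(p)}$ small. When the coordinates have variance of order one, the natural scale of this error is $D$.

## 3 Related Works

**Statistics of semi-dual OT.** Hütter & Rigollet (2021) and Divol et al. (2025) study estimators that use the exact conjugate. Cazelles et al. (2026) obtain Hölder-type error bounds without regularity of the map. For minimax solvers, the bounds of Makkuva et al. (2020), Rout et al. (2022) and Tarasov et al. (2026) require strongly convex potentials and measure the inner error against all maps. Selitskiy & Millard (2026) emphasize the equality in (1) and allow Lipschitz potentials. Their estimate assumes regular densities and involves the Kantorovich–Rubinstein distance from $T_\#p$ to $q$. Theorem 4.7 compares the learned map only with other small networks.

**Lower bounds for convex networks.** The closest work is by Hertrich & Loho (2024). They bound the size of piecewise linear ICNNs from below by extension complexity. With the theorem of Rothvoß (2017), this gives exponential bounds for computing or uniformly approximating the maximum weight matching function. Fawzi (2021) uses hypercontractivity to bound polyhedral approximations of the semidefinite cone, including outer approximations measured by Gaussian width. Song & Parrilo (2021) treat lifts by small semidefinite cones.

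These results concern nonsmooth homogeneous functions and require an inequality at every input. Our bounds concern well-conditioned potentials and the mean squared error of the gradient. They allow all activations and identify the best error to leading order.

**Origin of the techniques.** Our certificates are slack factorizations in the sense of Yannakakis (1991) and Gouveia et al. (2013). Refuting them by a signed functional that is almost positive on rectangles is a standard strategy (Rothvoß, 2017; see also Chan et al., 2016). Our flatness condition is a version of the small-contraction condition of Nualart & Peccati (2005). Its link to second derivatives follows the idea of Chatterjee (2009). The operator $\mathcal A$ of Appendix A.2 has the form of a harmonic generation Hamiltonian from quantum optics, and its conserved weight is the Manley–Rowe invariant. Lemma A.1 adapts an argument of Mendel & Naor (2014) and Eskenazis & Ivanisvili (2020). The step we believe to be new is that the smoothed flow of $\mathcal A$ preserves positivity up to an exponentially small error (Proposition A.4).

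## 4 Theoretical Results

We first find a structural limitation of convex networks (§4.1) and turn it into a lower bound on the approximation error (§4.2). We then analyze the unconstrained solver (§4.3) and compare the two on one problem (§4.4). The proofs are in Appendix A.

### 4.1 Certificates of Convexity

A convex network proves its own convexity one unit at a time. This is the only property we use.

**Definition 4.1.** A Borel map $T:\mathcal X\to\mathbb R^D$ on a Borel set $\mathcal X$ is *$S$-certified* if, after removing a null set from $\mathcal X$, there is a Borel function $f$ with
$$f(x)-f(x')-\langle T(x'),x-x'\rangle=\sum_{k=1}^S\Gamma_k(x,x')\qquad\text{for all }x,x'\in\mathcal X.\tag{3}$$
Each $\Gamma_k$ must be nonnegative and of rank at most four, meaning that $\Gamma_k(x,x')=\langle a_k(x),b_k(x')\rangle$ for Borel maps $a_k,b_k$ into $\mathbb R^4$.

**Proposition 4.2.** *Every map induced by a convex network with $S$ units is an almost everywhere limit of $(S+D)$-certified maps.*

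Next we describe the vector fields that such maps miss.

**Definition 4.3.** Let $r\ge2$ and $\tau>0$, and let $Q:\mathbb R^D\to\mathbb R^D$ have coordinates in $\mathcal H_r$. For $a\in\mathbb R^D$ define the constant symmetric tensor $\Theta(a)=\frac1{r!}\nabla^r\langle a,Q\rangle$. The field $Q$ is *$\tau$-flat of degree $r$* if
$$\mathbb E\langle a,Q\rangle^2\le|a|^2,\qquad|\langle\Theta(a),Y\otimes Z\rangle|\le\tau|a||Y||Z|$$
for all $a$ and all tensors $Y,Z$ of positive orders adding up to $r$.

For $r=2$, this says that each $\langle a,Q\rangle$ with $|a|=1$ is a centered quadratic form with variance at most one and eigenvalues in $[-\tau,\tau]$.

**Theorem 4.4** (Orthogonality to flat fields). *For all $r\ge2$ and $\eta>0$ there is $c=c(r,\eta)>0$ with the following property. Let $Q$ be $\tau$-flat of degree $r$, let $\gamma(\mathcal X)>1-c$, and let $2\le S\le\exp(c\tau^{-1/r})$. If $T$ is square integrable and is an almost everywhere limit of $S$-certified maps on $\mathcal X$, then*
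$$\big|\mathbb E\langle T1_{\mathcal X},Q\rangle\big|\le\eta\sqrt D\,\|T1_{\mathcal X}\|.$$

The idea is as follows. Averaging (3) over any coupling of $\gamma$ with itself gives $\mathbb E\langle T(x'),x-x'\rangle\le0$. We construct a *signed* coupling under which the mean displacement $x-x'$ is close to a small positive multiple of $Q(x')$. It is almost nonnegative on each nonnegative kernel of small rank. The inequality therefore survives unless the certificate has very many terms.

### 4.2 Lower Bound on the Approximation Error

**Theorem 4.5** (Convex networks do not beat affine maps). *For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. Let $T^*:\mathbb R^D\to\mathbb R^D$ be $C^2$. Suppose that for some $L>0$, some $\tau\in(0,1]$ and all $x,x'$,*
$$\|\nabla T^*(x)\|_{op}\le L,\qquad\|\nabla T^*(x)-\nabla T^*(x')\|_{op}\le L\tau|x-x'|.\tag{4}$$
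*If $T$ is induced by a convex network with $S$ units and $S+D\le\exp(c\tau^{-\varepsilon/2})$, then*
$$\|T-T^*\|^2_{L^2(\gamma)}\ \ge\ \min_{A\ \mathrm{affine}}\|A-T^*\|^2_{L^2(\gamma)}-\varepsilon L^2D.$$

If $T^*$ is an OT map, the best affine map has the positive semidefinite matrix $\mathbb E\nabla T^*$. It is thus induced by a quadratic network with $D+1$ units. All further units, up to the stated threshold, gain at most $\varepsilon L^2D$.

A small $\tau$ does not make $T^*$ almost affine, because typical points are at distance of order $\sqrt D$.

**Remark 4.6** (Spectral maps). Identify $\mathbb R^D$ with the symmetric $n\times n$ matrices under the trace inner product, so that $D=n(n+1)/2$. Let $g(t)=t+g_0(t)$ be increasing, with $g_0\in C_c^\infty(\mathbb R)$. The map $T^*(X)=\sqrt n\,g(X/\sqrt n)$ is the gradient of a convex trace function, so it is an OT map.

By Duhamel's formula, the first two derivatives of $X\mapsto e^{isX}$ have norms at most $|s|$ and $s^2$. Fourier inversion gives (4) with $L=O(1)$ and $\tau=O(D^{-1/4})$.

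By orthogonal invariance, the best affine approximation has the form $aX+bI+b'\operatorname{tr}(X)I$. Its linear part has operator norm at most $L$, so the last term has $L^2$ norm $O(1)$. By the semicircle law, its squared error is of order $D$ unless $g$ is affine on $[-\sqrt2,\sqrt2]$. For every other $g$, convex networks need $\exp(D^{\Omega(1)})$ units to reduce the affine error by a fixed fraction.

### 4.3 Bound on the Generalization Error without Convexity

For a nonconvex potential, a small network may be unable to solve the inner problem. We show that it does not have to.

Rescale so that $\mathcal X\subset\mathcal Y=[-1,1]^D$. The target $q$ is arbitrary. We assume that $p$, extended by zero, has bounded variation:
$$\int|p(x+te_j)-p(x)|\,dx\le\kappa|t|\qquad\text{for all }t\in\mathbb R,\ j\le D.\tag{5}$$

Fix $\delta\in(0,1)$. Let $\mathcal T_s$ consist of ReLU networks with at most $s$ units, followed by the projection $\mathrm{proj}_{\mathcal Y}$. Let $\mathcal F_s$ consist of the potentials
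$$\varphi(y)=\mathbb E_{\xi\sim\gamma}\,g(y+\sqrt\delta\,\xi),\qquad g=\mathrm{clip}_{[-D,D]}\circ g_0\circ\mathrm{proj}_{\mathcal Y},$$
where $g_0$ is a ReLU network with at most $s$ units. These are ordinary critics with noise added to the input.

The solver trains the potential against a larger class of maps than the one it outputs:
$$\widehat\varphi\in\operatorname*{arg\,min}_{\varphi\in\mathcal F_s}\ \sup_{T\in\mathcal T_{s'}}\widehat{\mathcal L}(\varphi,T),\qquad\widehat T\in\operatorname*{arg\,max}_{T\in\mathcal T_s}\widehat{\mathcal L}(\widehat\varphi,T).\tag{6}$$
Here $s'=\lceil C_0s/\delta\rceil$ for a universal constant $C_0$. Any measurable solutions whose objective values are within $\delta$ of optimal may be used.

**Theorem 4.7** (Polynomial learnability). *Assume (5) and let $s\ge D$. Suppose there are ReLU networks $T_0,\varphi_0$ with at most $s$ units such that $\|T_0-T^*\|_{L^2(p)}\le\delta$ and $\sup_{\mathcal Y}|\varphi_0-\varphi^*|\le\delta$. If $N,M\ge s^3\delta^{-4}$, then*
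$$\mathbb E_{\mathrm{samples}}\|\widehat T-T^*\|^2_{L^2(p)}\le C\kappa^{1/2}D^{3/2}\delta^{1/4},$$
*where $C$ is universal.*

Only the true pair $(\varphi^*,T^*)$ has to be approximated. The map $T^*$ may be discontinuous, and $\widehat\varphi$ may be far from convex.

### 4.4 Exponential Separation

We again use symmetric matrices, with the orthonormal coordinates $X_{ii}$ and $\sqrt2X_{ij}$ for $i<j$. For $\lambda\in(0,1/8]$ let
$$\mathcal X=\{\|X\|_{op}\le2\sqrt n\},\qquad p=\gamma(\cdot\mid\mathcal X),\qquad T^*(X)=X+\frac{\lambda}{\sqrt n}X^2,\qquad q=T^*_\#p.$$
Both distributions are supported in the cube $\mathcal Y=[-4\sqrt n,4\sqrt n]^D$.

**Theorem 4.8** (Separation). *Fix $\lambda$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for all large $n$.*

*(a) $T^*$ is the OT map, and its Jacobian has eigenvalues in $[1-4\lambda,1+4\lambda]$ on $\mathcal X$. There is a $\frac23$-strongly convex optimal potential. Some affine map has squared error $(1+o(1))\lambda^2D/2$.*

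*(b) Every map $T$ induced by a convex network with at most $\exp(cD^{1/8})$ units satisfies*
$$\|T-T^*\|^2_{L^2(p)}\ge(1-\varepsilon)\frac{\lambda^2D}2,\qquad\mathbb W_2^2(T_\#p,q)\ge(1-\varepsilon)\frac{\lambda^2D}6.$$

*(c) For every $\varepsilon'\in(0,1)$, the solver (6), applied to the rescaled data, attains $\mathbb E_{\mathrm{samples}}\|\widehat T-T^*\|^2_{L^2(p)}\le\varepsilon'$ with $(D/\varepsilon')^{O(1)}$ samples and units.*

By the second inequality in (b), small convex networks cannot even generate $q$ from $p$. By (a), the problem satisfies the hypotheses of Tarasov et al. (2026, Theorem 4.9), so we can quantify their result.

**Corollary 4.9.** *In this problem, let $\mathcal F$ be any class of $\beta$-strongly convex potentials computed by convex networks with at most $\exp(cD^{1/8})$ units. Its outer approximation error satisfies*
$$\inf_{\varphi\in\mathcal F}\max_T\mathcal L(\varphi,T)-\mathcal L^*\ge(1-\varepsilon)\beta\lambda^2D/4.$$

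## 5 Discussion

Convexity of the optimal potential does not justify enforcing convexity unit by unit. The weak performance of ICNN potentials is often attributed to optimization (Amos, 2023). Our results exhibit an obstruction that remains with infinite data and perfect optimization. They also show that the minimax objective can identify the OT map without this constraint, provided the potential is trained against somewhat larger maps than the final one.

*Limitations.* The lower bounds assume a Gaussian or mildly truncated Gaussian source, and the exponent in Theorem 4.5 depends on the accuracy. They do not cover compositions of several induced maps, layers that apply a spectral function to a whole matrix, or conjugation over a complicated set $\mathcal Y$. Theorem 4.7 bounds samples and network sizes, not training time. It concerns the two-stage solver (6) with input noise. We have not optimized any of the exponents.

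## A Proofs

We prove Proposition 4.2 in §A.1, Theorem 4.4 in §A.2, Theorem 4.5 in §A.3, Theorem 4.7 in §A.4, and Theorem 4.8 and Corollary 4.9 in §A.5. We use three standard facts, valid in every dimension.

- **(G1) Integration by parts.** The adjoint of $\partial_i$ in $L^2(\gamma)$ is $\partial_i^*=z_i-\partial_i$. For a tensor $Y$ of order $j$, the polynomial $H_Y=\sum Y_{i_1\dots i_j}\partial^*_{i_1}\cdots\partial^*_{i_j}1$ lies in $\mathcal H_j$. It satisfies $\|H_Y\|\le\sqrt{j!}\,|Y|$, and $\mathbb E[gH_Y]=\mathbb E\langle\nabla^jg,Y\rangle$ for polynomials $g$.
- **(G2) Hypercontractivity.** A polynomial $g$ of degree at most $j$ satisfies $\|g\|_\ell\le(\ell-1)^{j/2}\|g\|$ for $\ell\ge2$.
- **(G3) Complex hypercontractivity** (Weissler, 1979; Epperson, 1989). Let $\ell\ge3$, and let $\zeta\in\mathbb C$ satisfy $(\ell-2)|\operatorname{Im}\zeta|\le\sqrt{\ell-1}\,(1-|\zeta|^2)$. In one variable, multiplying the Hermite polynomial of degree $j$ by $\zeta^j$ defines a contraction of complex $L^\ell(\gamma)$. By Fubini's theorem this can be applied in each variable separately, with different values of $\zeta$.

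### A.1 Proof of Proposition 4.2

Convolve every activation with a smooth probability density of shrinking compact support. This preserves convexity and monotonicity. The resulting networks converge to $\varphi$ locally uniformly, so their conjugates over a cube converge uniformly. Gradients of convergent convex functions converge almost everywhere (Rockafellar, 1970, Theorem 24.5). It therefore suffices to certify the maps induced by networks with smooth activations.

**The map $\nabla\varphi$.** Define the backpropagated weights
$$\alpha_S=1,\qquad\alpha_j(y')=\sum_{k>j}\alpha_k(y')\langle\nabla\sigma_k(h_k(y')),w_{kj}\rangle\ge0,$$
so that $\nabla\varphi=\sum_k\alpha_kA_k^\top\nabla\sigma_k(h_k)$. Put
$$\Gamma_k(y,y')=\alpha_k(y')\big[z_k(y)-z_k(y')-\langle\nabla\sigma_k(h_k(y')),h_k(y)-h_k(y')\rangle\big].$$
This kernel is nonnegative because $\sigma_k$ is convex. As a function of $y$ it lies in the span of $1$, $z_k$ and the two coordinates of $h_k$, so its rank is at most four.

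Substitute (2) and sum over $k$. For $j<S$, the coefficient of $z_j(y)-z_j(y')$ vanishes by the definition of $\alpha_j$. Hence
$$\sum_k\Gamma_k(y,y')=\varphi(y)-\varphi(y')-\langle\nabla\varphi(y'),y-y'\rangle.$$

**The map $\nabla\overline\varphi$.** Let $x,x'$ be points of differentiability. Then $y=\nabla\overline\varphi(x)$ and $y'=\nabla\overline\varphi(x')$ are the maximizers defining $\overline\varphi(x)$ and $\overline\varphi(x')$. With $\nu=x-\nabla\varphi(y)$,
$$\overline\varphi(x)-\overline\varphi(x')-\langle y',x-x'\rangle=\varphi(y')-\varphi(y)-\langle x,y'-y\rangle=\sum_{k=1}^S\Gamma_k(y',y)+\sum_{i=1}^D\nu_i(y_i-y_i').$$
By optimality of $y$, if $\nu_i>0$ then $y_i=R$, and if $\nu_i<0$ then $y_i=-R$. So each of the last $D$ kernels is nonnegative, and it has rank at most two. ∎

### A.2 Proof of Theorem 4.4

We work on $\mathbb R^{2D}$ with the standard Gaussian variable $z=(u,v)$, and put $\ell=r+2$.

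Give a product of Hermite polynomials of degree $i$ in $u$ and degree $j$ in $v$ the *weight* $ri+j$. Let $\mathcal W_m$ be the span of the products of weight $m$. These finite-dimensional spaces form an orthogonal decomposition of $L^2$. The Markov operator
$$P_hw(u,v)=\mathbb E_{u',v'}\,w\big(e^{-rh}u+\sqrt{1-e^{-2rh}}\,u',\ e^{-h}v+\sqrt{1-e^{-2h}}\,v'\big)$$
preserves $\gamma$ and acts on $\mathcal W_m$ as multiplication by $e^{-hm}$.

Write $\partial_i=\partial/\partial u_i$ and $B_i=\langle\Theta(e_i),\nabla_v^r\rangle$. On polynomials define
$$\mathcal A=\sum_{i=1}^D\big(B_i^*\partial_i-\partial_i^*B_i\big).$$
Both $\partial_i$ and $B_i$ lower the weight by $r$, and their adjoints raise it by $r$. Thus $\mathcal A$ is skew-symmetric and preserves each $\mathcal W_m$. It follows that $e^{t\mathcal A}$ extends to an orthogonal operator on $L^2$ that *commutes with $P_h$*.

We have $B_i^*1=Q_i(v)$, since both sides lie in $\mathcal H_r$ and have the same leading term. The constant $B_iQ_j$ therefore equals $\mathbb E[Q_iQ_j]$. Acting coordinatewise, we get
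$$\mathcal A1=0,\qquad\mathcal Av=0,\qquad\mathcal Au=Q(v),\qquad\mathcal A^2u=-\operatorname{Cov}(Q)\,u.\tag{7}$$

The next three lemmas prepare the proof that the smoothed flow almost preserves positivity.

**Lemma A.1.** *For $\rho>0$ there are $C,c>0$, depending only on $r$ and $\rho$, with the following property. For every Borel $\chi:\mathbb R^{2D}\to[0,1]$ and every $m\ge1$, there is $g\in\mathcal W_0\oplus\dots\oplus\mathcal W_m$ with $\|P_\rho\chi-g\|_\ell\le Ce^{-cm}$.*

*Proof.* Write $\chi=\sum_j\chi_j$ with $\chi_j\in\mathcal W_j$. Choose an open rectangle $U\subset\mathbb C$ containing $[0,e^{-\rho}]$, so thin that $\zeta$ and $\zeta^r$ satisfy the condition of (G3) strictly for all $\zeta\in U$. Applying (G3) with $\zeta^r$ in $u$ and $\zeta$ in $v$ gives $\|\sum_j\zeta^j\chi_j\|_\ell\le1$ on $U$.

Let $\mu$ map the unit disc conformally onto $U$, with $\mu(0)=0$. The function $F(t)=\sum_j\mu(t)^j\chi_j$ is holomorphic with values in $L^2$. Since $\mu(0)=0$, its $j$-th Taylor coefficient $F_j$ is a combination of $\chi_0,\dots,\chi_j$. Cauchy's estimate, applied after pairing with bounded functions, gives $\|F_j\|_\ell\le1$.

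Put $t_0=\mu^{-1}(e^{-\rho})$ and $g=\operatorname{Re}\sum_{j\le m}t_0^jF_j$. Since $F(t_0)=P_\rho\chi$, the error is at most $|t_0|^{m+1}/(1-|t_0|)$. ∎

**Lemma A.2.** *Let $w$ be a polynomial, $h>0$, $k\ge1$ and $0\le j\le r$. At every point where $P_hw<0$,*
$$|\nabla^jP_hw|\le C_r(k/h)^{j/2}\,\Phi,\qquad\text{where }\ \Phi=P_h(w^-)+e^{-k}\big(P_h(w^2)\big)^{1/2}.$$

*Proof.* Fix the point, and let $\tilde w(u',v')$ be the integrand in the definition of $P_hw$. A derivative in a coordinate of $(u,v)$ equals the corresponding derivative in $(u',v')$ times a factor of at most $(e^{2h}-1)^{-1/2}\le h^{-1/2}$. For a unit tensor $Y$, (G1) therefore gives $\langle\nabla^jP_hw,Y\rangle=\mathbb E[\tilde wH]$ with $H\in\mathcal H_j$ and $\|H\|\le\sqrt{j!}\,h^{-j/2}$.

By Hölder's inequality, (G2) and the weighted AM–GM inequality,
$$|\mathbb E[\tilde wH]|\le\|H\|_{2k}\,\|\tilde w\|_1^{1-1/k}\|\tilde w\|_2^{1/k}\le C_r(k/h)^{j/2}\big(\|\tilde w\|_1+e^{-k}\|\tilde w\|_2\big).$$
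Finally, $\|\tilde w\|_1=P_hw+2P_h(w^-)\le2P_h(w^-)$ when $P_hw<0$. ∎

Let $\Psi(t)=(t^-)^\ell$, which is a $C^{r+1}$ function. The next lemma contains the key cancellation.

**Lemma A.3.** *For every polynomial $w$, every $h>0$ and every $k\ge1$,*
$$\big|\mathbb E[\Psi'(P_hw)\,\mathcal AP_hw]\big|\le C_r\,\tau\,(k/h)^{(r+1)/2}\big(\|w^-\|_\ell^\ell+e^{-k\ell}\|w\|_\ell^\ell\big).$$

*Proof.* Put $g=P_hw$. The function $\Psi'(g)$ is $C^r$ with derivatives of polynomial growth, so we may integrate by parts:
$$\mathbb E[\Psi'(g)\mathcal Ag]=\mathbb E\sum_i\big[B_i(\Psi'(g))\,\partial_ig-\Psi''(g)\,\partial_ig\,B_ig\big]=\mathbb E\big\langle\Theta(\nabla_ug),\ \nabla_v^r(\Psi'(g))-\Psi''(g)\nabla_v^rg\big\rangle.$$
Faà di Bruno's formula expands $\nabla_v^r(\Psi'(g))$ as a sum over the partitions $\pi$ of $\{1,\dots,r\}$. The partition with one block contributes $\Psi''(g)\nabla_v^rg$, which cancels. Since $\Theta(a)$ is symmetric, what remains is
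$$\sum_{|\pi|\ge2}\mathbb E\Big[\Psi^{(1+|\pi|)}(g)\,\Big\langle\Theta(\nabla_ug),\bigotimes_{I\in\pi}\nabla_v^{|I|}g\Big\rangle\Big].$$
Each tensor product has at least two factors, so flatness applies. The integrand vanishes where $g\ge0$. Elsewhere its absolute value is at most
$$C_r\,\tau\,|g|^{r+1-|\pi|}\,|\nabla g|\prod_{I\in\pi}|\nabla^{|I|}g|.$$
This product has $r+2=\ell$ factors and contains $r+1$ derivatives in total. By Lemma A.2 it is at most $C_r\tau(k/h)^{(r+1)/2}\Phi^\ell$. Jensen's inequality gives $\mathbb E\Phi^\ell\le2^\ell(\|w^-\|_\ell^\ell+e^{-k\ell}\|w\|_\ell^\ell)$. ∎

**Proposition A.4** (Almost positivity). *Let $\theta\in(0,1)$, $\rho=\theta^2$ and $K=e^{\theta\mathcal A}P_{2\rho}$. There are $C_*,c_*>0$, depending only on $r$ and $\theta$, such that every Borel $\chi:\mathbb R^{2D}\to[0,1]$ satisfies*
$$\|(K\chi)^-\|\le C_*\exp(-c_*\tau^{-1/r}).$$

*Proof.* All constants depend only on $r$ and $\theta$. Let $m\ge1$ be an integer and take $g$ from Lemma A.1. Then $\|g\|\le C$, and $\|g^-\|_\ell\le Ce^{-cm}$ because $P_\rho\chi\ge0$.

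Put $h=\rho/m$ and $k=\ell m$. For $0\le j\le m$ and $t\in[0,1]$ define
$$w_j(t)=e^{t\mathcal A}P_{jh}g,\qquad n_j(t)=\mathbb E\,\Psi(w_j(t)).$$
Each $w_j(t)$ is a polynomial of degree at most $m$ with $\|w_j(t)\|\le C$. By (G2), $\|w_j(t)\|_\ell\le C\ell^{m/2}$. By Jensen's inequality, $n_j(0)\le\|g^-\|_\ell^\ell$. Hence there is $\Delta=C_1e^{-c_1m}$ such that, for all $j$ and $t$,
$$n_j(0)\le\Delta,\qquad e^{-k\ell}\|w_j(t)\|_\ell^\ell\le\Delta.$$

Since the flow commutes with $P_h$, we have $w_{j+1}(t)=P_hw_j(t)$. Lemma A.3 with $k/h=\ell m^2/\rho$ gives
$$n_{j+1}'(t)\le b\,(n_j(t)+\Delta),\qquad b=C_2\tau m^{r+1}.$$
So $\tilde n_j=n_j+\Delta$ satisfies $\tilde n_{j+1}(t)\le2\Delta+b\int_0^t\tilde n_j$. Iterating this $m$ times, we obtain
$$n_m(\theta)\le2\Delta e^b+\frac{b^m}{m!}\sup_t\tilde n_0(t)\le2C_1e^{b-c_1m}+C\Big(\frac{e\,b\,\ell^{\ell/2}}m\Big)^m.$$

Choose $m=\lfloor c_2\tau^{-1/r}\rfloor$, so that $b/m\le C_2c_2^r$. For small $c_2$, both terms are at most $Ce^{-cm}$. Also
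$$\|K\chi-w_m(\theta)\|=\|e^{\theta\mathcal A}P_\rho(P_\rho\chi-g)\|\le Ce^{-cm}.$$
Thus $\|(K\chi)^-\|\le n_m(\theta)^{1/\ell}+Ce^{-cm}$, which proves the claim when $m\ge1$. If our choice gives $m=0$, then $\tau^{-1/r}<1/c_2$, and the claim follows from $\|K\chi\|\le1$ by increasing $C_*$. ∎

The last lemma reduces kernels of small rank to products of nonnegative functions.

**Lemma A.5.** *Let $0\le\Gamma\le\Lambda$ be a kernel of rank at most four, and let $\delta\in(0,1)$. Then*
$$\Gamma(z,z')+\delta\Lambda=\sum_j\chi_j(z)\,\omega_j(z'),$$
*with at most $(10/\delta)^4$ terms and Borel functions $0\le\chi_j\le1$ and $0\le\omega_j\le3\Lambda$.*

*Proof.* We may assume $\Gamma\not\equiv0$. Write $\Gamma(z,z')=\langle a(z),b(z')\rangle$ in $\mathbb R^d$ with $d\le4$ minimal. Then both families of vectors span $\mathbb R^d$, so the vectors $a(z)$ are bounded.

Choose $d$ vectors in the closure of $\{a(z)\}$ with the largest absolute determinant. Express $a$ in this basis and $b$ in the dual basis. Then $a(z)\in[-1,1]^d$ by Cramer's rule, and $b(z')\in[0,\Lambda]^d$.

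Take a grid in $[-1,1]^d$ with mesh at most $\delta/4$ and at most $(10/\delta)^4$ nodes $a^j$. Write $a(z)=\sum_j\chi_j(z)a^j$ using the multilinear interpolation weights, and discard the nodes with $\chi_j\equiv0$. Every remaining node is within $\delta/4$ of some $a(z)$ in each coordinate. Hence $\omega_j(z')=\langle a^j,b(z')\rangle+\delta\Lambda$ lies in $[0,3\Lambda]$. The identity follows from $\sum_j\chi_j=1$. ∎

*Proof of Theorem 4.4.* It suffices to treat $S$-certified maps. For a limit of such maps, Egorov's theorem gives uniform convergence on subsets of $\mathcal X$ of measure arbitrarily close to $\gamma(\mathcal X)$. We apply the result on these subsets and pass to the limit.

Remove the null set in Definition 4.1 and extend $T$ by zero. Rescale so that $\|T\|^2=D$; the case $T=0$ is trivial. Let $\theta,\zeta\in(0,1)$ and $R\ge2$ be parameters, and assume $c\le R^{-2}$.

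*Step 1: truncation.* Let $E=\{x\in\mathcal X:|x|\le R\sqrt D,\ |T(x)|\le R\sqrt D\}$. By Markov's inequality, $\gamma(E^c)\le3/R^2$. The same bound with $2$ in place of $R$ gives a point $x_0\in\mathcal X$ with $|x_0|,|T(x_0)|\le2\sqrt D$.

Put $\tilde x=x$ on $E$ and $\tilde x=x_0$ elsewhere, and let $\tilde T=T(\tilde x)$. Then $\|\tilde T\|$ and $\|\tilde T-T\|$ are at most $3\sqrt D$. By (G2), the $L^4$ norms of $|x|$ and $|Q|$ are at most $C_r\sqrt D$. Hölder's inequality on $E^c$ gives
$$\|\tilde x-x\|\le C_r\sqrt{D/R},\qquad|\mathbb E\langle\tilde T-T,Q\rangle|\le C_rD/\sqrt R.\tag{8}$$

From now on $x=(u+v)/\sqrt2$, which has law $\gamma$. Let $\Gamma(z,z')$ be the left side of (3) evaluated at $(\tilde x,\tilde x')$. It is nonnegative, and
$$\Gamma(z,z')+\Gamma(z',z)=\langle\tilde T-\tilde T',\tilde x-\tilde x'\rangle\le\Lambda:=4R^2D.$$
So $\Gamma$ is a sum of $S$ kernels of rank at most four with values in $[0,\Lambda]$. Fixing $z'$ shows that $f(\tilde x)$ is bounded.

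*Step 2: the signed coupling.* On finite sums of products of bounded Borel functions, define a linear functional by
$$\widetilde{\mathbb E}[a(z)b(z')]=\mathbb E[(Ka)\,b].$$
It is well defined because the right side is bilinear. Since $K1=1$ and $\mathbb E Ka=\mathbb Ea$, the terms containing $f$ cancel, and
$$\widetilde{\mathbb E}\,\Gamma=\mathbb E\langle\tilde T,\tilde x-K\tilde x\rangle.$$

Apply Lemma A.5 with $\delta=\zeta/S$ to each of the $S$ kernels. Each resulting product satisfies $\widetilde{\mathbb E}[\chi(z)\omega(z')]\ge-3\Lambda\|(K\chi)^-\|$. By Proposition A.4,
$$\mathbb E\langle\tilde T,K\tilde x-\tilde x\rangle\le\Lambda\Big(\zeta+3C_*(10/\zeta)^4S^5e^{-c_*\tau^{-1/r}}\Big).$$
For $c\le c_*/5$, the hypothesis on $S$ gives $S^5e^{-c_*\tau^{-1/r}}\le S^{5-c_*/c}\le2^{5-c_*/c}$. If $c$ is small in terms of $r,\theta,\zeta$, we obtain
$$\mathbb E\langle\tilde T,K\tilde x-\tilde x\rangle\le8R^2\zeta D.\tag{9}$$

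*Step 3: the mean displacement.* By (7), $\mathcal Ax=Q(v)/\sqrt2$ and $\|\mathcal A^2x\|\le\sqrt D$. Also $\|P_{2\rho}x-x\|\le2r\rho\sqrt D$. Taylor's formula for the orthogonal group $e^{t\mathcal A}$ gives
$$\big\|Kx-x-\theta Q(v)/\sqrt2\big\|\le(2r+1)\theta^2\sqrt D.\tag{10}$$
By Mehler's formula, $\mathbb E[Q(v)\mid x]=2^{-r/2}Q(x)$. Since $\tilde T$ is a function of $x$ and $K$ is a contraction of $L^2$, the bounds (8)–(10) give
$$\mathbb E\langle T,Q\rangle\le C_r\Big(\theta+\frac{R^{-1/2}+R^2\zeta}{\theta}\Big)D.$$
Choose $\theta$, then $R$, then $\zeta$ so that the right side is at most $\eta D$, and finally choose $c$. The field $-Q$ is also $\tau$-flat, which gives the opposite inequality. ∎

### A.3 Proof of Theorem 4.5

Positive scaling and subtraction of a constant vector preserve certification. By Proposition 4.2 we may therefore assume that $L=1$ and that $T$ is a limit of $(S+D)$-certified maps. Let $T^*=\sum_rT^*_r$ be the Hermite expansion.

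**Lemma A.6.** *For each $r\ge2$, the field $T_r^*$ is $\tau$-flat of degree $r$.*

*Proof.* Let $|a|=1$, $g=\langle a,T^*\rangle$ and $g_r=\langle a,T_r^*\rangle$. By (4), $|\nabla g|\le1$ and $\|\nabla^2g\|_{op}\le\tau$. The Gaussian Poincaré inequality gives $\mathbb Eg_r^2\le\operatorname{Var}g\le1$.

Let $Y,Z$ be unit tensors of orders $j$ and $r-j$, with $1\le j<r$. Let $Y_i$ and $Z_i$ be their slices along the first index. Define the vector fields $\mathbf Y(u)=(H_{Y_i}(u))_i$ and $\mathbf Z(v)=(H_{Z_i}(v))_i$. By (G1), $\mathbb E|\mathbf Y|^2\le(j-1)!$ and $\mathbb E|\mathbf Z|^2\le(r-j-1)!$.

Put $x=(u+v)/\sqrt2$. The products $\mathbf Y_i(u)\mathbf Z_{i'}(v)$ lie in $\mathcal H_{r-2}$ on $\mathbb R^{2D}$. The component of $\nabla^2g(x)$ in that space is $\nabla^2g_r(x)$. Integrating by parts in $u$ and $v$,
$$\mathbb E\langle\mathbf Y(u),\nabla^2g(x)\mathbf Z(v)\rangle=2^{-(r-2)/2}\langle\nabla^rg_r,Y\otimes Z\rangle.$$
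The left side is at most $\tau\sqrt{r!}$ in absolute value. Since $\nabla^rg_r=r!\,\Theta(a)$ and $2^{r-2}\le r!$, we get $|\langle\Theta(a),Y\otimes Z\rangle|\le\tau$. ∎

*Proof of Theorem 4.5.* We have $\sum_rr\|T_r^*\|^2=\mathbb E|\nabla T^*|^2\le D$. The best affine error is $\mathcal E=\sum_{r\ge2}\|T_r^*\|^2\le D/2$. The degrees $r>2/\varepsilon$ contribute at most $\varepsilon D/2$ to it.

We may assume $\|T-T^*\|^2\le D$, since otherwise the claim holds. Then $\|T-\mathbb ET\|\le2\sqrt D$.

For $2\le r\le2/\varepsilon$ we have $\tau^{-\varepsilon/2}\le\tau^{-1/r}$. Put $\eta=\varepsilon^2/16$, and let $c$ be the least of the corresponding constants $c(r,\eta)$. Theorem 4.4, applied to $T-\mathbb ET$, gives $|\mathbb E\langle T,T_r^*\rangle|\le2\eta D$. By orthogonality of the Hermite components,
$$\|T-T^*\|^2\ge\sum_{2\le r\le2/\varepsilon}\big(\|T_r^*\|^2-2\,\mathbb E\langle T,T_r^*\rangle\big)\ge\mathcal E-\frac{\varepsilon D}2-\frac{8\eta D}\varepsilon=\mathcal E-\varepsilon D.\qquad∎$$

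### A.4 Proof of Theorem 4.7

For a potential $\varphi$ write $V(x,y)=\langle x,y\rangle-\varphi(y)$. Our first lemma replaces strong convexity by a comparison with shifted maps.

**Lemma A.7.** *Let $\varphi$ be bounded and Borel, and let $T,T_0:\mathbb R^D\to\mathcal Y$ be Borel. Suppose that for all $h\in\mathbb R^D$,*
$$\mathbb E_p\big[V(x,T(x+h))-V(x,T_0(x))\big]^+\le\Delta,$$
*and that the same holds with $T$ and $T_0$ exchanged. Then*
$$\|T-T^*\|^2_{L^2(p)}\le16D\sqrt{\kappa\Delta}+4\sqrt D\,\|T_0-T^*\|_{L^2(p)}.$$

*Proof.* Subscripts $j$ denote coordinates. Let $h=te_j$ with $t>0$, and put $m(x)=\min\{p(x),p(x+h)\}$. By (5), $\int(p-m)\le\kappa t/2$. The potential cancels in the identity
$$\langle h,T(x)-T_0(x+h)\rangle=\big[V(x+h,T(x))-V(x+h,T_0(x+h))\big]+\big[V(x,T_0(x+h))-V(x,T(x))\big].$$
Hence $\int[T_j(x)-T_{0,j}(x+h)]^+\,m(x)\,dx\le2\Delta/t$.

Put $\delta_j=\|T_{0,j}-T_j^*\|_{L^1(p)}$. Then $\int|T_{0,j}-T_j^*|(x+h)\,m(x)\,dx\le\delta_j$.

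By convexity of $\psi$, the difference $T_j^*(x+h)-T_j^*(x)$ is nonnegative almost everywhere. Its integral against $p$ equals $\int T_j^*(x)\,(p(x-h)-p(x))\,dx\le\kappa t$.

We add these three bounds and use $|T_j-T_j^*|\le2$ for the remaining mass $p-m$. This gives
$$\mathbb E_p[T_j-T_j^*]^+\le2\Delta/t+2\kappa t+\delta_j.$$
The choice $h=-te_j$ bounds the negative part in the same way. Optimizing over $t$ gives $\mathbb E_p|T_j-T_j^*|\le8\sqrt{\kappa\Delta}+2\delta_j$. Multiply by $2$ and sum over $j$. ∎

The second lemma shows that the larger class can select the better of two maps at each point.

**Lemma A.8.** *If $C_0$ is large enough, then for all $\varphi\in\mathcal F_s$ and $T_1,T_2\in\mathcal T_s$,*
$$\mathbb E_p\big[V(x,T_2(x))-V(x,T_1(x))\big]^+\le\sup_{T\in\mathcal T_{s'}}\mathcal L(\varphi,T)-\mathcal L(\varphi,T_1)+3D\sqrt\delta.$$

*Proof.* Let $G(x)=V(x,T_2(x))-V(x,T_1(x))$. We first approximate $G$ by a network.

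Replace the Gaussian average in $\varphi$ by an average over $\lceil1/\delta\rceil$ fixed points. For i.i.d. Gaussian points the expected $L^1(p)$ error in $G$ is at most $2D\sqrt\delta$, so some choice attains this bound. Next, approximate each of the $D$ products in $\langle x,T_2-T_1\rangle$ to accuracy $\delta$. Polarization and piecewise linear interpolation of the square do this with $O(1/\delta)$ units per product. We obtain a network $\tilde G$ with $O(s/\delta)$ units and $\|G-\tilde G\|_{L^1(p)}\le3D\sqrt\delta$.

For $\Lambda>0$ define, coordinatewise,
$$T^\Lambda=T_1+\max\big\{-\Lambda\tilde G^+,\ \min\{\Lambda\tilde G^+,\,T_2-T_1\}\big\}.$$
This map takes values in $\mathcal Y$ and has $O(s/\delta)$ units, so it belongs to $\mathcal T_{s'}$. As $\Lambda\to\infty$, it converges to $T_2$ on $\{\tilde G>0\}$ and to $T_1$ elsewhere. By dominated convergence,
$$\mathcal L(\varphi,T^\Lambda)-\mathcal L(\varphi,T_1)\to\mathbb E_p[G\,1_{\tilde G>0}]\ge\mathbb E_pG^+-\|G-\tilde G\|_{L^1(p)}.\qquad∎$$

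*Proof of Theorem 4.7.* *Step 1: estimation.* Let $Z=\sup_{\mathcal F_s\times\mathcal T_{s'}}|\widehat{\mathcal L}-\mathcal L|$. A ReLU architecture with $U$ units and $W$ parameters has pseudo-dimension $O(WU)$ (Bartlett et al., 2019). For $U\ge D$ this is $O(U^3)$. By the standard entropy bound, a class of such functions bounded by $B$ has Rademacher complexity $O(B\sqrt{U^3/N})$.

The functions $x\mapsto g(T(x)+a)$ and $y\mapsto g(y+a)$, with $a\in\mathbb R^D$, are networks with $O(s/\delta)$ units and are bounded by $D$. Averaging over $a$ does not increase a uniform deviation. Each coordinate $T_j$ is such a network bounded by $1$, and multiplying it by $x_j\in[-1,1]$ does not increase the Rademacher complexity. By symmetrization,
$$\mathbb E_{\mathrm{samples}}Z\le CD\sqrt{\frac{(s/\delta)^3}{\min(N,M)}}\le CD\sqrt\delta.$$

*Step 2: approximation.* The function $\varphi^*$ is $1$-Lipschitz for the $\ell_1$ norm and is bounded by $D$ on $\mathcal Y$. So the potential $\varphi_1\in\mathcal F_s$ built from $\varphi_0$ satisfies $\sup_{\mathcal Y}|\varphi_1-\varphi^*|\le\delta+D\sqrt\delta$. By (1), $\sup_T\mathcal L(\varphi_1,T)\le\mathcal L^*+4D\sqrt\delta$.

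Replace $T_0$ by $\mathrm{proj}_{\mathcal Y}\circ T_0\in\mathcal T_s$, which does not increase its error. Every $\varphi\in\mathcal F_s$ is $D/\sqrt\delta$-Lipschitz. By (1),
$$\mathcal L(\varphi,T_0)\ge\mathcal L^*-(\sqrt D+D/\sqrt\delta)\,\delta\ge\mathcal L^*-2D\sqrt\delta.$$

*Step 3: conclusion.* Put $\mathcal E=5D\sqrt\delta+2Z$. Step 2 and the definition (6) give
$$\sup_{T\in\mathcal T_{s'}}\mathcal L(\widehat\varphi,T)\le\mathcal L^*+\mathcal E,\qquad\min\{\mathcal L(\widehat\varphi,\widehat T),\,\mathcal L(\widehat\varphi,T_0)\}\ge\mathcal L^*-\mathcal E.$$
The class $\mathcal T_s$ is closed under shifts of the input. By Lemma A.8, the pair $(\widehat T,T_0)$ therefore satisfies the hypothesis of Lemma A.7 for $\widehat\varphi$, with $\Delta=2\mathcal E+3D\sqrt\delta$. Jensen's inequality and Step 1 give
$$\mathbb E_{\mathrm{samples}}\|\widehat T-T^*\|^2_{L^2(p)}\le CD\sqrt{\kappa D\sqrt\delta}+4\sqrt D\,\delta.$$
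Taking $t=2$ in (5) shows that $\kappa\ge1$, so the first term absorbs the second. ∎

### A.5 Proof of Theorem 4.8 and Corollary 4.9

Under $\gamma$, the diagonal entries of $X$ have variance $1$ and the other entries have variance $1/2$. We use the standard bound $\gamma(\|X\|_{op}>\sqrt{2n}+t)\le2e^{-t^2/2}$ (Davidson & Szarek, 2001). It gives $\gamma(\mathcal X^c)\le2e^{-n/6}$.

Define
$$W(X)=\frac1{\sqrt n}\Big(X^2-\frac{n+1}2I\Big),\qquad A_0(X)=X+\lambda\frac{n+1}{2\sqrt n}I,$$
so that $T^*=A_0+\lambda W$.

**Lemma A.9.** *The field $W/2$ is $n^{-1/2}$-flat of degree two, and $\|W\|^2=(1+o(1))D/2$.*

*Proof.* Since $\mathbb EX^2=\frac{n+1}2I$, the coordinates of $W$ are centered quadratic forms. Let $A$ be a symmetric matrix with eigenvalues $a_i$. The quadratic form $X\mapsto\operatorname{tr}(AX^2)$ has eigenvalues $(a_i+a_j)/2$ for $i\le j$. These are at most $|A|$ in absolute value, which gives the second condition of Definition 4.3. Moreover,
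$$\mathbb E\langle A,W\rangle^2=\frac2n\sum_{i\le j}\frac{(a_i+a_j)^2}4=\frac{(n+2)|A|^2+(\operatorname{tr}A)^2}{2n}\le2|A|^2.$$
This gives the first condition. Summing over an orthonormal basis gives $\|W\|^2=((n+2)D+n)/(2n)$. ∎

*Proof of Theorem 4.8.* **(a)** Extend the function $t^2/2+\lambda t^3/(3\sqrt n)$ from $[-2\sqrt n,2\sqrt n]$ to a $C^2$ function $g$ on $\mathbb R$, keeping $g''$ constant on each remaining half-line. Then $1-4\lambda\le g''\le1+4\lambda$.

The trace of a convex function of a symmetric matrix is convex. So $\psi_1(X)=\operatorname{tr}g(X)$ is $(1-4\lambda)$-strongly convex and $(1+4\lambda)$-smooth. Its gradient equals $T^*$ on $\mathcal X$, so $T^*$ is the OT map. The Legendre transform $\psi_1^\star$ is an optimal potential, and it is $\frac23$-strongly convex and $2$-smooth.

By (G2), the $L^4$ norms of $|W|$ and $|T^*|$ are $O(\sqrt D)$. Restricting second moments to $\mathcal X$ therefore changes them by $o(D)$. Hence $\|A_0-T^*\|^2_{L^2(p)}=(1+o(1))\lambda^2D/2$.

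**(b)** We may assume $\|T-T^*\|^2_{L^2(p)}\le D$, so that $\|T1_{\mathcal X}\|\le C\sqrt D$. Fix $\eta>0$ and apply Theorem 4.4 with $r=2$, $Q=W/2$ and $\tau=n^{-1/2}$. We have $\tau^{-1/2}=n^{1/4}\ge D^{1/8}$. By Proposition 4.2, the hypotheses hold for small $c$ and large $n$. We get
$$|\mathbb E\langle T1_{\mathcal X},W\rangle|\le C\eta D.$$
On the other hand, $W$ is orthogonal to affine maps, so $\mathbb E\langle T^*1_{\mathcal X},W\rangle=\lambda\|W\|^2+o(D)$. By the Cauchy–Schwarz inequality,
$$\|T-T^*\|_{L^2(p)}\ge\|(T-T^*)1_{\mathcal X}\|\ge\lambda\|W\|-(C\eta+o(1))\sqrt D.$$
A sufficiently small $\eta$ gives the first inequality.

For the second inequality we use the stability argument of Manole et al. (2024). For $x\in\mathcal X$, the function $F(x,y)=\psi_1(x)+\psi_1^\star(y)-\langle x,y\rangle$ satisfies
$$\tfrac13|y-T^*(x)|^2\le F(x,y)\le|y-T^*(x)|^2.$$
The map $T$ is the gradient of a convex function, so the coupling $(x,T(x))$ minimizes the mean of $F$ among all couplings of $p$ and $T_\#p$. Compare it with a coupling $(x,y)$ for which $(T^*(x),y)$ is optimal between $q$ and $T_\#p$. This gives $\frac13\|T-T^*\|^2_{L^2(p)}\le\mathbb W_2^2(T_\#p,q)$.

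**(c)** The density $p$ is log-concave, so its variation along a line is twice its maximum on that line. Integrating over the other coordinates gives (5) with constant $2(2\pi)^{-1/2}/\gamma(\mathcal X)$, which is at most $1$ for large $n$.

Divide all data by $4\sqrt n$. Then $\kappa\le4\sqrt n$, $\mathcal X=\{\|X\|_{op}\le\frac12\}$ and $T^*(X)=X+4\lambda X^2$. By von Neumann's trace inequality,
$$\varphi^*(Y)=\operatorname{tr}\varrho(Y),\qquad\varrho(t)=\max_{|a|\le1/2}\Big\{at-\frac{a^2}2-\frac{4\lambda a^3}3\Big\}.$$
The function $\varrho$ is $\frac12$-Lipschitz, and the eigenvalues of any $Y\in[-1,1]^D$ lie in $[-\sqrt D,\sqrt D]$. By Jackson's theorem, a polynomial of degree $O(n\sqrt D/\delta)$ approximates $\varrho$ on this interval within $\delta/(2n)$.

Horner's scheme thus computes $\varphi^*$ within $\delta/2$ using $(D/\delta)^{O(1)}$ arithmetic operations. The coefficients, the intermediate values and the amplification of errors are all at most $\exp((D/\delta)^{O(1)})$. A ReLU network with $O(\log(B/\nu))$ units multiplies two numbers in $[-B,B]$ with error $\nu$, for $B\ge2$ and $\nu<1$ (Yarotsky, 2017, Proposition 3). Hence $\varphi^*$, and likewise $T^*$, is approximated uniformly within $\delta$ by a network with $s=(D/\delta)^{O(1)}$ units.

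Theorem 4.7 now bounds the error in the original scale by $16n\cdot C\kappa^{1/2}D^{3/2}\delta^{1/4}$. This is at most $\varepsilon'$ for $\delta=(\varepsilon'/D)^{C'}$ with a large universal $C'$. ∎

*Proof of Corollary 4.9.* We use the inequality behind the error decomposition of Tarasov et al. (2026). Let $\varphi\in\mathcal F$ and $T=\nabla\overline\varphi$. The function $V(x,\cdot)$ is $\beta$-strongly concave and is maximized over $\mathcal Y$ at $T(x)$. By (1),
$$\mathcal L(\varphi,T)-\mathcal L^*=\mathbb E_p\big[V(x,T(x))-V(x,T^*(x))\big]\ge\frac\beta2\|T-T^*\|^2_{L^2(p)}.$$
The claim follows from Theorem 4.8(b). ∎
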